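\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,framed}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{A Two-Dimensional Test for Single-Multiplier Second-Order Optimality and Duality in Multiobjective Fractional Programming}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

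\begin{abstract}
Second-order necessary conditions usually provide a multiplier that depends on the critical direction, whereas second-order Mond--Weir duality needs one multiplier for all directions. We show that the obstructions to exchanging these quantifiers are two-dimensional. Given finitely many continuous quadratic forms and a polyhedral cone in a Hilbert space, every quadratic form that lies below their maximum on the cone lies below one of their convex combinations if and only if the same is true in every plane. Failure in a plane is described by two explicit configurations. We apply this to multiobjective fractional programs in Hilbert space with finitely many constraints, data having second-order expansions at the reference point, and a second-order Abadie constraint qualification. Absence of the two configurations is then necessary and sufficient for a single multiplier to exist under every common quadratic perturbation of the objectives that makes the point locally weakly efficient. There are versions for proper efficiency with positive multipliers and for strong duality. For scalar programs in this setting, we obtain the weakest additional constraint qualification under which the classical second-order necessary condition holds for every objective.
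\end{abstract}

\section{Introduction}

In \emph{multiobjective fractional programming} (MFP), several ratios are minimized at once. Properly efficient solutions, such as those of Borwein \cite{Borwein}, are of particular interest because they lead to \emph{strong} Karush--Kuhn--Tucker (KKT) conditions, in which every objective has a positive multiplier. Feng and Li \cite{FengLi} obtained second-order conditions of this kind under an Abadie-type hypothesis. Chen, Liu, Lv, Ghosh and Yao \cite{CLLGY} treated nonsmooth fractional problems and formulated a second-order Mond--Weir dual.

Two different second-order statements occur in \cite{CLLGY}. The necessary condition \cite[Theorem 3.2]{CLLGY} gives, for each critical direction, a multiplier at which the second derivative of the Lagrangian is nonnegative. Dual feasibility in \cite[Theorem 5.2]{CLLGY} requires one multiplier for all critical directions. The second statement does not follow from the first (Example \ref{ex:fail}), so one must ask what is missing.

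The question is older than its fractional form. For scalar programs, Arutyunov \cite{Arutyunov} and Anitescu \cite{Anitescu} showed that the single-multiplier, or \emph{classical}, second-order condition can fail under the Mangasarian--Fromovitz constraint qualification (MFCQ). It holds under constant rank and related assumptions \cite{AES,ABHS,DirRank}. Baccari and Trad \cite{BT} derived it from Yuan's lemma \cite{Yuan} when the multiplier set is a segment and strict complementarity fails for at most one index. Mascarenhas \cite{Mascarenhas} proved it on the critical subspace when MFCQ holds and the rank of the Jacobian increases by at most one, as conjectured in \cite{AMS}. Extensions of Yuan's lemma appear in \cite{ChenYuan,Haeser,SongXia,ALY}. These results restrict the number of multipliers, the number of forms, or some rank. At first order, by contrast, Gould and Tolle \cite{GT} characterized the constraint systems for which every objective admits a multiplier. For direction-dependent second-order conditions, see Kawasaki \cite{Kawasaki}.

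\begin{framed}
Our aim is an exact condition for the existence of a single multiplier, valid for any finite number of objectives and constraints. Under a second-order Abadie qualification, we prove that if a single multiplier fails to exist for some quadratic perturbation of the problem, then a two-dimensional section of the critical cone contains one of two configurations. The first is that of the Arutyunov--Anitescu example. The second is the familiar failure of Yuan's lemma on a quadrant. In Hilbert space, either configuration conversely produces a counterexample.
\end{framed}

The core of the paper is Theorem \ref{thm:main}, a local-to-global theorem for polytopes of quadratic forms. The closest work we know concerns cones of semidefinite matrices generated by their rank-one elements \cite{Hildebrand,BSV,AKW}. In particular, Argue, K{\i}l{\i}n\c{c}-Karzan and Wang \cite{AKW} characterize such cones when they are cut out by two linear inequalities. For $d$ forms on a linear space, the rank bound of \cite{Pataki} reduces our question to subspaces of dimension of order $\sqrt d$. For general semidefinite cones no reduction to bounded dimension is possible, as matrices with cyclic sparsity show \cite{AHMR}. We show that dimension two suffices for the maximum of any finite family of forms, on any polyhedral cone. The Abadie qualification is what places the optimization problem in this situation, and the Guignard qualification does not (Example \ref{ex:guignard}).

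Section \ref{sec:2} fixes the setting and recalls the direction-dependent conditions. Section \ref{sec:3} proves the two-dimensional test. Section \ref{sec:4} derives the single-multiplier KKT conditions, Section \ref{sec:5} treats duality, and Section \ref{sec:6} concludes.

\section{Preliminaries}\label{sec:2}

Let $Z$ be a real Banach space and $U\subseteq Z$ an open set. Let $f,F:U\to\R^p$, $g:U\to\R^m$ and $h:U\to\R^l$, with every $F_i$ positive. The symmetric bilinear form of a quadratic form $q$ is written $q(\cdot,\cdot)$.

\begin{framed}
\noindent We study the problem
\[
\text{(MFP)}\qquad \min\ \varphi(x):=\Big(\frac{f_1(x)}{F_1(x)},\dots,\frac{f_p(x)}{F_p(x)}\Big)\quad\text{s.t.}\quad x\in X,
\]
where $X:=\{x\in U: g_j(x)\le0,\ h_k(x)=0\text{ for all }j,k\}$. Fix $x_0\in X$ and put $s:=\varphi(x_0)$. For a continuous quadratic form $q$, the problem MFP$(q)$ is obtained by adding $\frac12q(x-x_0)$ to every ratio.
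\end{framed}

\begin{assumption}\label{ass}
Throughout, each component $\vartheta$ of $f,F,g,h$ has an expansion
\[
\vartheta(x_0+v)=\vartheta(x_0)+\vartheta'v+\tfrac12\vartheta''(v)+o(\|v\|^2),
\]
where $\vartheta'\in Z^*$ and $\vartheta''$ is a continuous quadratic form.
\end{assumption}

No differentiability is required away from $x_0$, but the assumption does not cover all the Lipschitz data of \cite{CLLGY}. Expanding the identity $f_i-s_iF_i=(\varphi_i-s_i)F_i$ gives
\begin{equation}\label{eq:quot}
\varphi_i'=\frac{f_i'-s_iF_i'}{F_i(x_0)},\qquad
\varphi_i''(v)=\frac{f_i''(v)-s_iF_i''(v)-2(\varphi_i'v)(F_i'v)}{F_i(x_0)}.
\end{equation}

For $0\le\eps<1/p$ and $y\in\R^p$, let
\[
\sigma_\eps(y):=\max\Big\{\lambda^\top y:\lambda_i\ge\eps,\ \sum_i\lambda_i=1\Big\}=(1-p\eps)\max_i y_i+\eps\sum_i y_i .
\]

\begin{definition}
The point $x_0$ is called
\begin{enumerate}[(i)]
\item \emph{locally Borwein properly efficient} if, for some neighborhood $N$ of $x_0$, the contingent cone of $\varphi(X\cap N)+\R^p_+$ at $s$ meets $-\R^p_+$ only at $0$;
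\item \emph{$\eps$-proper} if $\sigma_\eps(\varphi(x)-s)\ge0$ for all $x\in X$ near $x_0$;
\item \emph{efficient of order two} if, for some $c>0$, $\sigma_0(\varphi(x)-s)\ge c\|x-x_0\|^2$ for all $x\in X$ near $x_0$.
\end{enumerate}
\end{definition}

Thus $0$-proper means locally weakly efficient. For $\eps>0$, notion (ii) is a variant of Wierzbicki's proper efficiency; see \cite{Miettinen}.

\begin{lemma}\label{lem:borwein}
The point $x_0$ is locally Borwein properly efficient if and only if it is $\eps$-proper for some, and then for all smaller, $\eps>0$.
\end{lemma}

\begin{proof}
The function $\sigma_\eps$ is nonincreasing in $\eps$. If $x_0$ is $\eps$-proper for no $\eps>0$, there are $\eps_n\downarrow0$ and feasible $x_n\to x_0$ such that $y_n:=\varphi(x_n)-s$ satisfies $\sigma_{\eps_n}(y_n)<0$. A cluster point of $y_n/\|y_n\|$ is then a nonzero contingent vector in $-\R^p_+$. Conversely, for $\eps>0$ the set $\{\sigma_\eps\ge0\}$ is a closed cone, is stable under addition of $\R^p_+$, and meets $-\R^p_+$ only at $0$.
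\end{proof}

Let $J_0:=\{j:g_j(x_0)=0\}$. The linearizing cone and the critical cones are
\[
T:=\{v:g_j'v\le0\ (j\in J_0),\ h_k'v=0\ (1\le k\le l)\},\qquad C_\eps:=\{v\in T:\sigma_\eps(\varphi'v)\le0\}.
\]
The cone $C_0$ is the usual critical cone. Let $\Lambda_\eps$ be the polyhedron of all $\xi=(\lambda,\mu,\nu)$ such that
\[
\lambda_i\ge\eps,\quad \sum_i\lambda_i=1,\quad \mu_j\ge0,\quad\mu_j=0\ (j\notin J_0),\quad
\sum_i\lambda_i\varphi_i'+\sum_j\mu_jg_j'+\sum_k\nu_kh_k'=0.
\]
The associated Hessians are
\[
H_\xi:=\sum_i\lambda_i\varphi_i''+\sum_j\mu_jg_j''+\sum_k\nu_kh_k'',\qquad \cQ_\eps:=\{H_\xi:\xi\in\Lambda_\eps\}.
\]
Passing to MFP$(q)$ leaves $C_\eps$ and $\Lambda_\eps$ unchanged and replaces $H_\xi$ by $H_\xi+q$.

\begin{definition}
The \emph{second-order Abadie constraint qualification} (SOACQ) holds if, for every $v\in T$, the system
\begin{equation}\label{eq:lin2}
g_j'w+g_j''(v)\le0\quad(j\in J_0,\ g_j'v=0),\qquad h_k'w+h_k''(v)=0\quad(1\le k\le l)
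\end{equation}
is solvable, and each solution $w$ admits feasible points $x_0+t_nv+\frac12t_n^2w+o(t_n^2)$ with $t_n\downarrow0$.
\end{definition}

SOACQ follows from a local error bound for the constraints, and hence from MFCQ for $C^1$ data. Indeed, an error bound gives feasible points $x_0+tv+O(t^2)$. The finite linear system \eqref{eq:lin2} is therefore solvable up to arbitrarily small errors, hence solvable. For a solution $w$, the constraint violation at $x_0+tv+\frac12t^2w$ is $o(t^2)$.

The next lemma is standard \cite{BS}. We prove it in the form needed here.

\begin{lemma}\label{lem:dir}
Let $0\le\eps<1/p$.
\begin{enumerate}[\rm(i)]
\item Under SOACQ, $\sup_{\xi\in\Lambda_\eps}H_\xi(v)<\infty$ for every $v\in C_\eps$. If $x_0$ is also $\eps$-proper, then each $v\in C_\eps$ has some $\xi\in\Lambda_\eps$ with $H_\xi(v)\ge0$.
\item Let $\Xi\subseteq\Lambda_\eps$ be finite and $c>0$. If $\max_{\xi\in\Xi}H_\xi(v)\ge c\|v\|^2$ on $C_\eps$, then $\sigma_\eps(\varphi(x)-s)\ge\frac c4\|x-x_0\|^2$ for $x\in X$ near $x_0$.
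\item One has $C_0\subseteq C_\eps$, with equality if some multiplier has $\lambda_i>\eps$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\sigma_\eps(\varphi-s)=\max_i\psi_i$, where $\psi_i:=(1-p\eps)(\varphi_i-s_i)+\eps\sum_r(\varphi_r-s_r)$.

(i) Minimize $\tau$ subject to \eqref{eq:lin2} and to $\psi_i'w+\psi_i''(v)\le\tau$ for all $i$ with $\psi_i'v=0$. This linear program is feasible. By complementarity, its dual is the maximization of $H_\xi(v)$ over $\Lambda_\eps$, which proves the first claim. A feasible pair with $\tau<0$ would give feasible points converging to $x_0$ at which all $\psi_i$ are negative. So the common optimal value is nonnegative when $x_0$ is $\eps$-proper.

(ii) Suppose that feasible points $x_0+t_nv_n$, with $\|v_n\|=1$ and $t_n\downarrow0$, violate the conclusion. Then $v_n$ satisfies the linear relations defining $C_\eps$ up to $O(t_n)$. By Hoffman's lemma, $\operatorname{dist}(v_n,C_\eps)\to0$. Expanding the Lagrangian gives $\frac12H_\xi(v_n)\le\frac c4+o(1)$ for every $\xi\in\Xi$, a contradiction.

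(iii) The inclusion follows from $\sigma_\eps\le\sigma_0$. For $v\in C_\eps$, we have $0\le\lambda^\top\varphi'v\le\sigma_\eps(\varphi'v)\le0$. Since $\lambda$ is relatively interior to the simplex defining $\sigma_\eps$, all $\varphi_i'v$ are equal, and hence zero.
\end{proof}

\begin{example}\label{ex:fail}
Let $Z=\R^2$, $x_0=0$ and $F_i\equiv1$.
\begin{enumerate}[(i)]
\item Following \cite{Arutyunov,Anitescu}, take unit vectors $u_1,u_2,u_3$ with sum zero, $X=\R^2$, and
\[
f_i(x)=\langle u_i,(x_1^2-x_2^2,\,2x_1x_2)\rangle-\tfrac14\|x\|^2 .
\]
\item Take $X=\R^2_+$, described by $-x_1\le0$ and $-x_2\le0$, and
\[
f_1(x)=x_1^2+2x_1x_2-2x_2^2,\qquad f_2(x)=x_2^2+2x_1x_2-2x_1^2 .
\]
\end{enumerate}
In both cases SOACQ holds, $C_0=X$, and $\max_if_i(x)\ge\frac14\|x\|^2$ on $X$. By homogeneity, $0$ is globally Borwein properly efficient. However, $f_i(1,0)+f_i(0,1)<0$ for every $i$, so no $H_\xi$ is nonnegative on $C_0$. In particular, the feasibility assertion of \cite[Theorem 5.2]{CLLGY} needs a further hypothesis.
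\end{example}

\section{A two-dimensional test for quadratic forms}\label{sec:3}

Let $E$ be a real vector space and $C\subseteq E$ a \emph{polyhedral cone}, that is, one defined by finitely many homogeneous linear inequalities. Let $\cQ$ be the convex hull of a nonempty finite set of quadratic forms on $E$, and put
\[
\theta(v):=\max_{q\in\cQ}q(v).
\]

\begin{definition}
The pair $(\cQ,C)$ is \emph{exact} if, for every quadratic form $q_0$ with $q_0\le\theta$ on $C$, there is $q\in\cQ$ with $q_0\le q$ on $C$.
\end{definition}

\begin{definition}\label{def:obs}
Let $y,z\in C$ be linearly independent, and let $V:=\spn\{y,z\}$.
\begin{enumerate}[(i)]
\item The pair $(y,z)$ is a \emph{tripod} if $y$ and $z$ are interior to $C\cap V$ in $V$, and the maximizers of $q(y)+q(z)$ over $\cQ$ have three affinely independent restrictions to $V$.
\item It is a \emph{split wedge} if $C\cap V=\cone\{y,z\}$, and no $q\in\cQ$ satisfies both $q(y)=\theta(y)$ and $q(z)=\theta(z)$.
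\end{enumerate}
We call $(\cQ,C)$ \emph{planar regular} if it has neither a tripod nor a split wedge.
\end{definition}

The coordinate vectors form a tripod in Example \ref{ex:fail}(i) and a split wedge in Example \ref{ex:fail}(ii). Planar regularity passes to subspaces and is unchanged when a fixed form is added to $\cQ$.

\begin{theorem}[Two-dimensional test]\label{thm:main}
\leavevmode
\begin{enumerate}[\rm(i)]
\item Every planar regular pair is exact.
\item Let $E$ be a Hilbert space, let the forms in $\cQ$ be continuous, and let $C$ be closed. If $(y,z)$ is a tripod or a split wedge, there are a continuous quadratic form $q_0$ and $c>0$ such that
\begin{equation}\label{eq:witness}
q_0+c\|\cdot\|^2\le\theta\ \text{ on }C,\qquad q_0(y)+q_0(z)>q(y)+q(z)\ \text{ for all }q\in\cQ.
\end{equation}
\end{enumerate}
Thus, in the setting of {\rm(ii)}, exactness, exactness in every plane, and planar regularity are equivalent.
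\end{theorem}

We prove (i) by induction on the dimension. After the planar case, we analyze points where a quadratic minorant touches $\theta$, first inside $C$ and then on its boundary. The following observation is used several times.

\begin{remark}\label{rem:factor}
Suppose that $A(y)+A(z)=B(y)+B(z)=0$ and that the forms $A,B$ are linearly independent on $V=\spn\{y,z\}$. In the coordinates $\alpha y+\beta z$, their restrictions span the same space as $\alpha\beta$ and $\alpha^2-\beta^2$. So $A$ and $B$ have no common linear factor, and no nontrivial combination of them is semidefinite. In particular, a polytope whose differences are all divisible by one linear form has no tripod.
\end{remark}

A \emph{piece} of a maximum of finitely many forms is a form that equals the maximum on a nonempty open set. Every piece belongs to every finite family representing the function, and the function is the maximum of its pieces. We regard forms as linear functions on symmetric tensors through $q(v\otimes v)=q(v)$, and write $\hat\theta(M):=\max_{q\in\cQ}q(M)$.

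\subsection{The planar case}

Let $E=\R^2$ and let $C$ have nonempty interior. The set $\Delta:=\co\{v\otimes v:v\in C,\ \|v\|=1\}$ is a disc if $C$ is a plane or a half-plane. If $C=\cone\{y,z\}$ with unit vectors $y,z$, it is a circular segment, bounded by an arc and by the chord $[y\otimes y,z\otimes z]$. The \emph{cell} of $q\in\cQ$ is $\{M\in\Delta:q(M)=\hat\theta(M)\}$.

\begin{lemma}\label{lem:plane}
If this pair $(\cQ,C)$ is planar regular, then every extreme point of every cell has the form $v\otimes v$ with $v\in C$, and the pair is exact.
\end{lemma}

\begin{proof}
An interior point $M$ of $\Delta$ equals $y'\otimes y'+z'\otimes z'$ for independent $y',z'\in\operatorname{int}C$. Since there is no tripod, the forms maximal at $M$ lie on a line. They therefore remain equal and maximal along a segment through $M$, and $M$ is extreme in no cell.

If $\Delta$ has a chord, some form is maximal at both ends, so $\hat\theta$ is affine on the chord. A form maximal at an inner point of the chord is then maximal on all of it. This proves the first claim.

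If $q_0\le\theta$ on $C$, it follows that $q_0\le\hat\theta$ on each cell, and hence on $\Delta$. The minimax theorem on $\cQ\times\Delta$ gives $q\in\cQ$ with $q_0\le q$ on $\Delta$.
\end{proof}

\subsection{Contact at an interior point}

In this subsection $3\le\dim E<\infty$, the pair $(\cQ,C)$ is planar regular, and
\[
x\in\operatorname{int}C\setminus\{0\},\qquad\theta(x)=0,\qquad\theta\ge0\text{ on }C.
\]
Write $E=\R x\oplus Y$. For any form $q$, let $q^\flat:=q(x,\cdot)|_Y\in Y^*$. Define
\[
\cQ^x:=\{q\in\cQ:q(x)=0\},\qquad P:=\{q^\flat:q\in\cQ^x\},
\]
and, for $\ell\in P$ and $z\in Y$,
\[
\cQ(\ell):=\{q\in\cQ^x:q^\flat=\ell\},\qquad\theta_\ell(z):=\max_{q\in\cQ(\ell)}q(z).
\]
The function $\ell\mapsto\theta_\ell(z)$ is concave, piecewise affine and continuous on the polytope $P$. Since $x$ is a local minimizer of $\theta$, we have $0\in P$. We call $\ell$ \emph{marked} if $\ell=q^\flat$ for a vertex $q$ of $\cQ^x$. All vertices of $P$ are marked. A segment counts as its own edge.

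The next lemma is the main step. Above an edge of $P$, it allows two different linear functions to be maximized by the same form.

\begin{lemma}\label{lem:edge}
Let $e$ be an edge of $P$ with direction $L\in Y^*$, and let $\ell\in e$ be unmarked. Let $y\in Y$ be such that $e$ is the set of maximizers of $\ell'\mapsto\ell'(y)$ on $P$, and let $z\in Y$ satisfy $L(z)\ne0$. Then some $q_1\in\cQ(\ell)$ satisfies
\[
q_1(y)=\theta_\ell(y),\qquad q_1(z)=\max\{q(z):q\in\cQ^x,\ q^\flat(z)=\ell(z)\}.
\]
\end{lemma}

\begin{proof}
Let $q_1$ maximize $(q(y),q(z))$ lexicographically over $\cQ(\ell)$. Suppose that some $q_2\in\cQ^x$ has $q_2^\flat(z)=\ell(z)$ and $\gamma:=q_2(z)-q_1(z)>0$.

\emph{Step 1: a family of planes.} The smallest face of $\cQ^x$ containing $q_1$ is mapped into $e$ by $q\mapsto q^\flat$. Its image is not a point, because $\ell$ is unmarked. Hence there is a form $D$ such that $q_1\pm D\in\cQ^x$ and $D^\flat$ is a nonzero multiple of $L$. Since $L(y)=0$,
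\[
D(x+\tau y+\kappa z)=2\kappa D^\flat(z)+D(\tau y+\kappa z).
\]
The implicit function theorem gives $\kappa_\tau=O(\tau^2)$ such that $x_\tau:=x+\tau y+\kappa_\tau z$ satisfies $D(x_\tau)=0$.

Use coordinates $\alpha x_\tau+\beta z$ on $V_\tau:=\spn\{x_\tau,z\}$. On this plane,
\[
D=\beta\big(2\alpha D(x_\tau,z)+\beta D(z)\big).
\]
Thus there is $\delta>0$, independent of small $\tau>0$, such that $|D|\ge\beta^2$ whenever $|\beta|\le\delta|\alpha|$. In the same coordinates, $q_2-q_1$ tends to $\gamma\beta^2$ as $\tau\to0$. So $q_2-q_1\ge\gamma\beta^2/2$ whenever $|\beta|\ge\delta|\alpha|$ and $\tau$ is small. Since $\theta\ge\max\{q_1+|D|,q_2\}$, we obtain
\[
q_1+\eta\beta^2\le\theta\ \text{ on }V_\tau,\qquad\eta:=\min\{1,\gamma/2\}.
\]

\emph{Step 2: passage to the limit.} By Lemma \ref{lem:plane}, there is $R_\tau\in\cQ-q_1$ with $R_\tau\ge\eta\beta^2$ on $C\cap V_\tau$. Along a sequence $\tau\downarrow0$, we have $R_\tau\to R$. Then $R(x)\le0$, and $R(x+\beta z)\ge\eta\beta^2$ for small $|\beta|$. Therefore $R(x)=0$, $R^\flat(z)=0$ and $R(z)\ge\eta$. Put
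\[
S_\tau:=R_\tau-\frac{R_\tau^\flat(z)}{D^\flat(z)}\,D,\qquad K:=\{S\in\cone(\cQ-q_1):S^\flat(z)=0\}.
\]
Then $S_\tau\in K$ and $S_\tau\to R$. Also $S_\tau(x_\tau)=R_\tau(x_\tau)\ge0$, which reads
\begin{equation}\label{eq:lower}
S_\tau(x)+2\tau S_\tau^\flat(y)+\tau^2S_\tau(y)\ge-O(\tau^3).
\end{equation}

\emph{Step 3: a polyhedral estimate.} For $S\in K$, the vector $(S(x),S^\flat(y),S(y),S(z))$ is lexicographically nonpositive. To see this, scale $S$ so that $q_1+S\in\cQ$. Then $S(x)\le0$. If $S(x)=0$, then $\ell+S^\flat\in P$, so $S^\flat(y)\le0$. If this also vanishes, then $\ell+S^\flat\in e$, so $S^\flat$ is a multiple of $L$. Since $S^\flat(z)=0$, it is zero, and the choice of $q_1$ settles the last two coordinates.

The cone $K$ is finitely generated. Checking its generators shows that, for all small $\tau>0$,
\[
S(x)+2\tau S^\flat(y)+\tau^2S(y)+\tau^{5/2}S(z)\le0\qquad(S\in K).
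\]
Together with \eqref{eq:lower}, this gives $S_\tau(z)\le O(\tau^{1/2})$, contradicting $R(z)\ge\eta$.
\end{proof}

Call $z\in Y$ \emph{generic} if distinct marked points take distinct values at $z$. Generic vectors are dense.

\begin{lemma}\label{lem:struct}
\leavevmode
\begin{enumerate}[\rm(i)]
\item For generic $z$, one has $\theta_\ell(z)=\omega_z(\ell(z))$ on $P$, where $\omega_z$ is a function of one variable. If $\dim P\ge2$, then $\omega_z$ is affine.
\item If $\ell$ lies on an edge with direction $L$, the difference of any two pieces of $\theta_\ell$ is divisible by $L$.
\item $\theta_0\ge0$ on $Y$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) We may assume $\dim P\ge1$. Let $\omega_z(t)$ be the maximum of $\theta_\ell(z)$ over the slice $P_t:=\{\ell\in P:\ell(z)=t\}$. This function is concave, piecewise affine and continuous. For all but finitely many $t$, the vertices of $P_t$ are unmarked points of edges of $P$. By Lemma \ref{lem:edge}, $\theta_\ell(z)=\omega_z(t)$ at each of these vertices. Concavity gives equality on all of $P_t$, and continuity gives it on $P$.

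Suppose that $\dim P\ge2$ and that $\omega_z$ has a corner at an interior value $t$. Choose $a$ so that $t$ is the only maximizer of $t'\mapsto\omega_z(t')-at'$. The maximizers of $q(z)-aq^\flat(z)$ form a face of $\cQ^x$ whose image is $P_t$. This slice has at least two vertices, and they are marked. This contradicts genericity.

(ii) First let $\ell$ be unmarked. The vectors $y$ allowed in Lemma \ref{lem:edge} form a nonempty open subset of $\ker L$. Choose one at which vertices of $\cQ(\ell)$ with different restrictions to $\ker L$ take different values. The maximizers of $q(y)$ over $\cQ(\ell)$ then all agree on $\ker L$. By Lemma \ref{lem:edge}, their pointwise maximum equals $\theta_\ell$ off $\ker L$, and hence everywhere.

Thus $\theta_\ell$ is a maximum of finitely many forms that agree on $\ker L$. Their number is at most the number of faces of $\cQ^x$. By compactness and continuity in $\ell$, such a representation also exists at marked points of the edge. The pieces occur among the representing forms, so (ii) follows.

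(iii) Let $z\ne0$ be generic. Lemma \ref{lem:plane} gives $q\in\cQ$ that is nonnegative on $C\cap\spn\{x,z\}$. Since $q(x)\le0$ and $x$ is interior, we get $q(x)=0$, $q^\flat(z)=0$ and $q(z)\ge0$. By (i), $\theta_0(z)=\omega_z(0)\ge0$. The claim follows by density.
\end{proof}

\begin{proposition}\label{prop:int}
If Theorem {\rm\ref{thm:main}(i)} holds in dimensions below $\dim E$, then some $q\in\cQ$ is nonnegative on $E$.
\end{proposition}

\begin{proof}
It suffices to find a polytope $\cR\subseteq\cQ(0)$ whose maximum on $Y$ is $\theta_0$ and which has no tripod in $Y$. Indeed, a linear space has no split wedge, so induction and Lemma \ref{lem:struct}(iii) then give $q\in\cR$ with $q\ge0$ on $Y$. Since $q(x)=0$ and $q^\flat=0$, this form is nonnegative on $E$.

\emph{Case $\dim P=0$.} Take $\cR=\cQ^x$. Every form in $\cR$ has $x$ in its kernel. If $(y,z)$ were a tripod of $\cR$ in $Y$, then $(x+\tau(y+z),\,x+\tau(y-z))$ would be a tripod of $(\cQ,C)$ for small $\tau>0$. This is because vertices with $q(x)<0$ are not maximal there, while on $\cR$ the quantity to be maximized equals $2\tau^2(q(y)+q(z))$.

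\emph{Case $\dim P=1$.} Take the convex hull of the pieces of $\theta_0$. Lemma \ref{lem:struct}(ii) and Remark \ref{rem:factor} exclude tripods.

In the remaining cases, write $0=\sum_i\alpha_i\ell_i$ as a convex combination of the vertices of $P$. Lemma \ref{lem:struct}(i) and continuity give $\theta_0=\sum_i\alpha_i\theta_{\ell_i}$.

\emph{Case $\dim P\ge3$.} Each vertex lies on three edges with pairwise nonproportional directions. A quadratic form divisible by three such linear forms is zero. So each $\theta_{\ell_i}$ has a single piece, given by some $q_i\in\cQ(\ell_i)$. Take $\cR=\{\sum_i\alpha_iq_i\}$.

\emph{Case $\dim P=2$.} Let $L_i,L_i'$ be the directions of the two edges at $\ell_i$, extended by zero on $\R x$. The pieces of $\theta_{\ell_i}$ differ by multiples of $L_iL_i'$. Hence
\[
\theta_{\ell_i}=q_i+c_i|L_iL_i'|\ \text{ on }Y,\qquad c_i\ge0,\qquad q_i\pm c_iL_iL_i'\in\cQ(\ell_i).
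\]
We claim that if $c_i>0$, then $L_iL_i'$ shares a linear factor with every $L_jL_j'$.

Suppose that this fails for $j$, and take a third vertex $\ell_k$. Lemma \ref{lem:struct}(i) gives the following identity between functions on $Y$:
\[
(\theta_{\ell_i}-\theta_{\ell_j})(\ell_i-\ell_k)=(\theta_{\ell_i}-\theta_{\ell_k})(\ell_i-\ell_j).
\]
Consequently, any form that equals $\theta_{\ell_i}-\theta_{\ell_j}$ on an open set is divisible by $\ell_i-\ell_j$. Choose $u\in Y$ with $L_i(u)=0$ and $L_i'(u)L_j(u)L_j'(u)\ne0$. Near $u$, the two sides of $\ker L_i$ supply two such forms, whose difference is $\pm2c_iL_iL_i'$. Thus $\ell_i-\ell_j$ is proportional to $L_i$ or $L_i'$. But then $[\ell_i,\ell_j]$ is an edge, and its direction is a common factor. This proves the claim.

Take
\[
\cR:=\Big\{\sum_i\alpha_i(q_i+t_iL_iL_i'):|t_i|\le c_i\Big\}.
\]
Its maximum is $\theta_0$. A tripod $(y,z)$ would require two of the forms $L_iL_i'$ with $c_i>0$ to vanish on $y\otimes y+z\otimes z$ and to be independent on $\spn\{y,z\}$. The claim and Remark \ref{rem:factor} rule this out.
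\end{proof}

\subsection{Contact on the boundary}

\begin{proposition}\label{prop:bd}
Let $3\le\dim E<\infty$, let $C$ have nonempty interior, and let $(\cQ,C)$ be planar regular. Suppose that Theorem {\rm\ref{thm:main}(i)} holds in lower dimensions. If a quadratic form $q_0$ satisfies $q_0\le\theta$ on $C$, then some $q\in\cQ$ satisfies $q_0\le q$ on the boundary of $C$.
\end{proposition}

\begin{proof}
Write $C=\{a_1\ge0,\dots,a_r\ge0\}$ irredundantly, with facets $\Phi_i\subseteq E_i:=\ker a_i$. The case $r=0$ is empty, and $r=1$ follows by induction in $E_1$.

Let $r\ge2$ and $i\ne j$. Let $A$ and $B$ be pieces of $\theta$ on $\Phi_i$ and $\Phi_j$, regarded as forms on $E_i$ and $E_j$. Call a point of $\Phi_i$ \emph{simple} if it is relatively interior and all forms maximal there have the same restriction to $E_i$. Simple points are dense. Choose simple points $y\in\Phi_i$ and $z\in\Phi_j$ at which these restrictions are $A$ and $B$. Then $C\cap\spn\{y,z\}=\cone\{y,z\}$. Since this wedge is not split,
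\begin{equation}\label{eq:compat}
\text{some }q\in\cQ\text{ has }q|_{E_i}=A\text{ and }q|_{E_j}=B.
\end{equation}
In particular, any two pieces on $\Phi_i$ agree on $E_i\cap E_j$.

\emph{Case $r=2$.} The pieces $A_u$ on $\Phi_1$ have differences divisible by $a_2$, and $\Phi_1\cup(-\Phi_1)=E_1$. By Remark \ref{rem:factor} and induction, a convex combination $\sum_u\alpha_uA_u$ dominates $q_0$ on $E_1$. Similarly, some $\sum_w\beta_wB_w$ dominates $q_0$ on $E_2$. If $q_{uw}$ is given by \eqref{eq:compat}, then $\sum_{u,w}\alpha_u\beta_wq_{uw}$ is the required form.

\emph{Case $r\ge3$.} By irredundancy and full dimension, any three of the $a_i$ are linearly independent. Two pieces on $\Phi_i$ therefore differ by a multiple of $a_ja_k$, where $i,j,k$ are distinct. This product is positive in the relative interior of $\Phi_i$, so there is only one piece $A_i$.

The forms in $\cQ$ that restrict to $A_i$ and $A_j$ make up a nonempty compact segment, possibly a point, in the direction $a_ia_j$. Let $q_{ij}$ be its upper endpoint. We first show that, for simple $y\in\Phi_i$ and $z\in\Phi_j$,
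\begin{equation}\label{eq:third}
q_{ij}(w)=\theta(w)\quad\text{for some }w\text{ in the relative interior of }\cone\{y,z\}.
\end{equation}
In the circular segment of this wedge, some cell with nonempty interior contains the midpoint of the chord. Its form is maximal on the whole chord, so it equals $q_{ij}-ta_ia_j$ with $t\ge0$. The cell has an extreme point off the chord. By Lemma \ref{lem:plane}, this point is $w\otimes w$, and \eqref{eq:third} follows.

Now let two facets, say $\Phi_1$ and $\Phi_2$, both be adjacent to $\Phi_3$. The forms $q_{13}-q_{12}$ and $q_{23}-q_{12}$ vanish on $E_1$ and $E_2$, respectively, and agree on $E_3$. Hence
\[
q_{13}-q_{12}=a_1(ca_2+\alpha a_3),\qquad q_{23}-q_{12}=a_2(ca_1+\beta a_3)
\]
for some constants $c,\alpha,\beta$. Evaluation on $\Phi_3$ gives $c\ge0$. At the point $w$ given by \eqref{eq:third} for the pair $(1,2)$, both forms are nonpositive. Therefore
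\[
c\,(a_1+a_2)(w)\le-(\alpha+\beta)\,a_3(w).
\]
Let $y$ approach a point of $\Phi_1\cap\Phi_3$ where $a_2>0$, and let $z$ approach a point of $\Phi_2\cap\Phi_3$ where $a_1>0$. Then $a_3/(a_1+a_2)\to0$ uniformly on the wedge, so $c=0$.

Thus $q_{12}$ restricts to $A_1$ and $A_3$, and the definition of $q_{13}$ gives $\alpha\ge0$. Evaluation on $\Phi_2$ gives $\alpha\le0$. In the same way $\beta=0$, so $q_{13}=q_{23}$. The adjacency graph of the facets is connected. Hence all the forms $q_{ij}$ of adjacent pairs coincide, and this one form equals $\theta$ on the whole boundary.
\end{proof}

\subsection{Proof of the test}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Given $q_0\le\theta$ on $C$, the sets $\{q\in\cQ:q(v)\ge q_0(v)\}$, $v\in C$, are compact. By the finite intersection property, we may assume $\dim E<\infty$. We may also replace $E$ by $\spn C$. Dimension at most one is trivial, and dimension two is Lemma \ref{lem:plane}. Let $\dim E\ge3$ and argue by induction.

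The convex cone $\mathcal K$ generated by $\{v\otimes v:v\in C\}$ has nonempty interior. On it, define
\[
\rho(M):=\min\Big\{\sum_a\theta(v_a):M=\sum_av_a\otimes v_a,\ v_a\in C\Big\}.
\]
The minimum is attained, by Carath\'eodory's theorem and compactness, and $\rho$ is sublinear. Fix $M\in\operatorname{int}\mathcal K$, an optimal decomposition with nonzero $v_a$, and a subgradient $q^\sharp$ of $\rho$ at $M$. Then
\[
q^\sharp\le\theta\text{ on }C,\qquad q^\sharp(v_a)=\theta(v_a)\text{ for all }a,\qquad q^\sharp(M)=\rho(M).
\]
If some $v_a$ is interior to $C$, apply Proposition \ref{prop:int} to $\cQ-q^\sharp$ at $x=v_a$. Otherwise apply Proposition \ref{prop:bd} to $q^\sharp$. In both cases, some $q\in\cQ$ satisfies $q(v_a)\ge q^\sharp(v_a)$ for all $a$. Therefore
\[
q_0(M)\le\rho(M)=q^\sharp(M)\le\hat\theta(M).
\]
By continuity, $q_0\le\hat\theta$ on $\mathcal K$. The minimax theorem, applied to $\cQ$ and a compact base of $\mathcal K$, gives exactness.

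(ii) We first construct $q_0$ on $V=\spn\{y,z\}$. Let $b:=\max_{q\in\cQ}(q(y)+q(z))$.

For a tripod, the restrictions of the maximizers fill a polygon in the affine plane of forms on $V$ with $q(y)+q(z)=b$. Let $\bar q$ be interior to this polygon. For each $v\in V\setminus\{0\}$, some form $A$ with $A(y)+A(z)=0$ is positive at $v$. Thus $\bar q<\theta$ on $V\setminus\{0\}$, and we take $q_0=\bar q+\eta\|\cdot\|^2$ with small $\eta>0$.

For a split wedge, choose $\eta>0$ with $\theta(y)+\theta(z)-2\eta>b$, and take
\[
q_0(\alpha y+\beta z)=(\theta(y)-\eta)\alpha^2+(\theta(z)-\eta)\beta^2-N\alpha\beta
\]
with $N$ large.

In both cases $q_0(y)+q_0(z)>b$, and $q_0+2c\|\cdot\|^2\le\theta$ on $C\cap V$ for some $c>0$. Let $\pi$ be the orthogonal projection onto $V$. For large $n$, the form $q_0(\pi v)-n\|v-\pi v\|^2$ satisfies \eqref{eq:witness}. Otherwise there would be violating unit vectors $v_n\in C$, necessarily with $v_n-\pi v_n\to0$. A cluster point $v\in C\cap V$ would satisfy $q_0(v)+c\ge\theta(v)$, a contradiction.
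\end{proof}

The test reduces sufficient conditions to the two-dimensional faces of $\cQ$. Yuan's lemma is the case in which there are no such faces.

\begin{corollary}\label{cor:faces}
Let $C$ be the whole space $E$ or a half-space. Suppose that, for each two-dimensional face of $\cQ$, the space of its differences either has a common linear factor or contains a nonzero semidefinite form. Then $(\cQ,C)$ is exact.
\end{corollary}

\begin{proof}
There is no split wedge. For a tripod, the face of maximizers restricts onto a polygon. This polygon is covered by the images of faces of dimension at most two, so some two-dimensional face of maximizers has a two-dimensional image. This contradicts Remark \ref{rem:factor}.
\end{proof}

\section{Second-order strong KKT conditions with a single multiplier}\label{sec:4}

We return to MFP. The set $\cQ_\eps$ may be unbounded, but Definition \ref{def:obs} still makes sense for it. Under SOACQ it can be replaced by a polytope, as follows.

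Write a nonempty $\Lambda_\eps$ as $\co\Xi+\Omega$, where $\Xi$ is finite and $\Omega$ is the recession cone. By Lemma \ref{lem:dir}(i), $H_\omega\le0$ on $C_\eps$ for $\omega\in\Omega$. If such a form vanishes at two independent interior points of a plane section of $C_\eps$, it vanishes on that plane. Hence $\cQ_\eps$ and $\co\{H_\xi:\xi\in\Xi\}$ have the same maximum on $C_\eps$, the same tripods and the same split wedges.

\begin{theorem}[Single multiplier]\label{thm:kkt}
Let Assumption {\rm\ref{ass}} and SOACQ hold, let $0\le\eps<1/p$, and suppose that $\Lambda_\eps\ne\emptyset$. Consider the following statements.
\begin{enumerate}[\rm(a)]
\item The pair $(\cQ_\eps,C_\eps)$ is planar regular.
\item For every continuous quadratic form $q$ such that $x_0$ is $\eps$-proper for {\rm MFP}$(q)$, there is $\xi\in\Lambda_\eps$ with
\[
H_\xi(v)+q(v)\ge0\qquad\text{for all }v\in C_\eps .
\]
\end{enumerate}
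Then {\rm(a)} implies {\rm(b)}. If $Z$ is a Hilbert space, the two statements are equivalent.
\end{theorem}

\begin{proof}
If $x_0$ is $\eps$-proper for MFP$(q)$, Lemma \ref{lem:dir}(i) gives $-q\le\max_{\xi\in\Xi}H_\xi$ on $C_\eps$. Under (a), Theorem \ref{thm:main}(i) supplies the multiplier.

Now let $Z$ be a Hilbert space and let $(y,z)$ be a tripod or a split wedge. Take $q=-q_0$, with $q_0$ as in \eqref{eq:witness}. By Lemma \ref{lem:dir}(ii), $x_0$ is $\eps$-proper for MFP$(q)$, even with quadratic growth. For every $\xi\in\Lambda_\eps$, the form $H_\xi+q$ is negative at $y$ or at $z$.
\end{proof}

For $\eps>0$, statement (b) is a strong KKT condition with the explicit bound $\lambda_i\ge\eps$. Necessity refers to the whole family MFP$(q)$. One particular problem may have a single multiplier without being planar regular, as in some cases covered by \cite{Haeser}.

For $p=1$, the Hessian of the objective merely translates $\cQ_0$, and we obtain a condition on the constraints alone. For $a\in Z^*$, let $\cQ[a]$ and $C[a]$ denote the sets $\cQ_0$ and $C_0$ for the linear objective $a$. The \emph{critical subspace} is $S:=T\cap(-T)$.

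\begin{corollary}[Weakest constraint qualification]\label{cor:cq}
Let $Z$ be a Hilbert space, and let the constraints satisfy Assumption {\rm\ref{ass}} and SOACQ. Consider all scalar objectives that have a second-order expansion at $x_0$ and a local minimum over $X$ there.
\begin{enumerate}[\rm(i)]
\item Each of them has a multiplier whose Lagrangian Hessian is nonnegative on its critical cone if and only if $(\cQ[a],C[a])$ is planar regular whenever $\cQ[a]\ne\emptyset$.
\item Each of them has a multiplier whose Lagrangian Hessian is nonnegative on $S$ if and only if no nonempty $\cQ[a]$ has a tripod in $S$.
\end{enumerate}
\end{corollary}

\begin{proof}
Multipliers exist by Lemma \ref{lem:dir}(i) with $v=0$. Part (i) follows from Theorem \ref{thm:kkt}, applied to the given objective for sufficiency and to linear objectives for necessity. For (ii), note that $S\subseteq C[a]$ whenever $\cQ[a]\ne\emptyset$. Sufficiency follows from Lemma \ref{lem:dir}(i) and Theorem \ref{thm:main}(i) on $S$. A tripod in $S$ is also a tripod in $C[a]$, and the counterexample in the proof of Theorem \ref{thm:kkt} fails at one of its two vectors.
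\end{proof}

\begin{example}
In $\R^3\times\R^3$, consider the constraints $\pm x_ix_j-t_{ij}\le0$, $1\le i<j\le3$, at the origin. MFCQ holds. The multiplier set can have dimension three, and the rank of the Jacobian increases by three nearby, so the hypotheses of \cite{AES,BT,Mascarenhas} can all fail. On $S=\{t=0\}$, each nonempty $\cQ[a]$ is a box with edge directions among $x_1x_2$, $x_1x_3$ and $x_2x_3$. Any two of these share a factor. By Corollaries \ref{cor:faces} and \ref{cor:cq}, every objective considered there satisfies the single-multiplier condition on $S$.
\end{example}

In \cite{FengLi,CLLGY}, examples show that Abadie-type hypotheses cannot be weakened to Guignard-type ones. The same happens here, for a different reason. We use the classical noncompletable cycle of \cite{GJSW}.

\begin{example}\label{ex:guignard}
In $\R^5$, impose $x_ix_j=0$ for all nonadjacent pairs of distinct vertices of the $5$-cycle. The set $X$ is a union of five coordinate planes spanning $\R^5$, so the Guignard qualification holds at $0$. The objective
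\[
\varphi(x)=\|x\|^2+2(x_1x_2+x_2x_3+x_3x_4+x_4x_5)-2x_5x_1
\]
is a square on each of these planes, so $0$ is a minimizer. Every direction has a multiplier with $H_\xi(v)\ge0$. If some $H_\xi$ were positive semidefinite, its Gram vectors would be nonzero and satisfy $u_1=u_2=\dots=u_5=-u_1$. So no single multiplier exists.

Nevertheless, there is no split wedge, since $C_0=\R^5$, and there is no tripod. Indeed, if $H_\xi(y)+H_\xi(z)$ has a maximizer, then $M=yy^\top+zz^\top$ has zero entries at all nonadjacent pairs.

Suppose that all its entries on the cycle are nonzero. Its Gram vectors $u_i\in\R^2$ are then nonzero. The relations $u_1,u_2\perp u_4$ and $u_2,u_3\perp u_5$ make $u_1$ and $u_3$ parallel, contradicting $u_1\perp u_3$.

So $M$ is tridiagonal after a cyclic relabeling, and its Cholesky factorization gives a nonzero $v\in X\cap\spn\{y,z\}$. All differences of Hessians vanish on both $M$ and $v\otimes v$. Their restrictions to $\spn\{y,z\}$ therefore span a space of dimension at most one.
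\end{example}

\section{Second-order duality}\label{sec:5}

The second-order Mond--Weir dual (MWSD) of \cite{CLLGY} maximizes $\varphi(u)$ over tuples $(u,\lambda,\mu,\nu)$ with $\lambda_i>0$, $\sum_i\lambda_i=1$ and $\mu_j\ge0$, subject to
\[
\mathcal L'(u)=0,\qquad \mathcal L''(u;v)\ge0\quad(v\in D(u)),\qquad \mu^\top g(u)+\nu^\top h(u)\ge0.
\]
Here $\mathcal L:=\sum_i\lambda_i(f_i-\varphi_i(u)F_i)+\mu^\top g+\nu^\top h$, the point $u$ ranges over points where these derivatives exist, and $D(u)$ consists of the critical directions tangent to $X$ at $u$.

Under SOACQ, $D(x_0)=C_0$. By complementarity, $\lambda_i\varphi_i'v=0$ on $C_0$, so the product term in \eqref{eq:quot} does not contribute to $H_\xi$ there. After replacing $\lambda_i$ by $\lambda_i/F_i(x_0)$ and normalizing, we see that MWSD has a feasible point with $u=x_0$ exactly when
\begin{equation}\label{eq:dualfeas}
\text{some }\xi\in\Lambda_0\text{ has }\lambda_i>0\text{ for all }i\text{ and }H_\xi\ge0\text{ on }C_0 .
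\end{equation}

\begin{theorem}[Strong duality]\label{thm:dual}
Let Assumption {\rm\ref{ass}} and SOACQ hold, and let $x_0$ be locally Borwein properly efficient. Suppose that $(\cQ_\eps,C_\eps)$ is planar regular for arbitrarily small $\eps>0$. Then MWSD has a feasible point with $u=x_0$. If weak duality holds, this point is Pareto efficient for MWSD.
\end{theorem}

\begin{proof}
By Lemmas \ref{lem:borwein} and \ref{lem:dir}(i), we can choose such an $\eps$ for which $x_0$ is $\eps$-proper and $\Lambda_\eps\ne\emptyset$. Theorem \ref{thm:kkt} with $q=0$ gives \eqref{eq:dualfeas}. The dual value is $\varphi(x_0)$, and weak duality says that no feasible dual value dominates it.
\end{proof}

For solutions of order two, the parameter $\eps$ can be removed and the condition becomes exact.

\begin{theorem}[Characterization of dual feasibility]\label{thm:dual2}
Let $Z$ be a Hilbert space, let Assumption {\rm\ref{ass}} and SOACQ hold, and suppose that some $\xi^*\in\Lambda_0$ has $\lambda_i^*>0$ for all $i$. The following are equivalent.
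\begin{enumerate}[\rm(a)]
\item The pair $(\cQ_0,C_0)$ is planar regular.
\item Whenever $x_0$ is locally Borwein properly efficient and efficient of order two for {\rm MFP}$(q)$, the dual of {\rm MFP}$(q)$ has a feasible point with $u=x_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
Assume (a), and let $x_0$ be efficient of order two for MFP$(q)$ with constant $c$. Then $x_0$ is $0$-proper for MFP$(q-2c\|\cdot\|^2)$. Theorem \ref{thm:kkt} gives $\xi\in\Lambda_0$ with $H_\xi+q\ge2c\|\cdot\|^2$ on $C_0$. For small $t>0$, the multiplier $(1-t)\xi+t\xi^*$ satisfies \eqref{eq:dualfeas} for MFP$(q)$.

If (a) fails, take $q=-q_0$ from \eqref{eq:witness}. No multiplier satisfies \eqref{eq:dualfeas} for MFP$(q)$. On the other hand, $\max_{\xi\in\Xi}H_\xi+q\ge c\|\cdot\|^2$ on $C_0$ for a finite set $\Xi\subseteq\Lambda_0$. For small $t\in(0,1)$, the same inequality holds with $c/2$ and the set $(1-t)\Xi+t\xi^*$. This set lies in $\Lambda_\eps$ for $\eps:=t\min_i\lambda_i^*$, and $C_\eps=C_0$ by Lemma \ref{lem:dir}(iii). Lemmas \ref{lem:dir}(ii) and \ref{lem:borwein} show that $x_0$ is locally Borwein properly efficient and efficient of order two for MFP$(q)$. Thus (b) fails.
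\end{proof}

\section{Conclusions}\label{sec:6}

For finitely many quadratic forms on a polyhedral cone, the validity of Yuan's alternative under all common shifts is decided in planes, and tripods and split wedges are the only obstructions. For problems in Hilbert space with second-order expansions and SOACQ, this characterizes the existence of a single multiplier under common quadratic perturbations of the objectives. It also supplies a hypothesis under which second-order Mond--Weir strong duality holds, and the weakest additional constraint qualification for the classical second-order condition in scalar programming.

Two questions remain open here. Our proof uses polyhedrality of both the cone and the multiplier set, and we do not know whether a test of bounded dimension exists for second-order cone or semidefinite constraints. We also do not know the complexity of deciding planar regularity when the number of forms is part of the input.

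\end{document}
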